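\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\algnewcommand\Input{\item[\textbf{INPUT: }]}
\algnewcommand\Output{\item[\textbf{OUTPUT: }]}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}

\title{The optimal number of data passes for Hessian approximated stochastic gradient methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hessian approximated stochastic gradient MCMC uses mini-batches to avoid reading all the data, and a learned preconditioner to avoid paying for the condition number. We determine how far these two aims can be met together. Let the negative log posterior be a sum of $N$ smooth convex terms in dimension $d$, with condition number $\kappa$, and let $N$ exceed a fixed power of $d$. We prove that, up to logarithmic factors,
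\[
N+\min\{\sqrt{N\kappa},\;N\sqrt d\}
\]
evaluations of single terms are necessary and sufficient to locate the mode. The same number is necessary and sufficient to sample in total variation, provided that the number of observations which are influential near the mode is at most $N/\poly(d)$. The price of removing the condition number is therefore $\sqrt d$ passes over the data, whereas cutting-plane methods use $d$ passes. The upper bound comes from a preconditioned stochastic gradient method whose preconditioner is the covariance of a tilted trust region, built from one mini-batch. The lower bound holds for every randomized algorithm, even one that receives exact Hessians and all higher derivatives.
\end{abstract}

\section{Introduction}

In Bayesian learning with a large dataset, the main expense is reading the data. Stochastic gradient Langevin dynamics \cite{WT} reduces this expense by estimating the gradient of the log posterior from a mini-batch. It becomes slow when the parameters are strongly correlated or live on different scales. For this reason it has been combined with diagonal preconditioners \cite{LCCC} and with quasi-Newton matrices \cite{SBCR}. Wang, Deng and Lin \cite{WDL} average mini-batch L-BFGS matrices by stochastic approximation, give a bound on the bias, and report large gains in experiments. Their analysis does not say how much data access such a method can save. Can curvature learned from mini-batches remove the effect of ill-conditioning within a few passes over the data? If not, how many passes are needed?

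Several subsampling samplers have a cost per sample that is independent of the number $N$ of observations for regular models \cite{BFFN,BFR,CVBDD}. They use control variates centered near the mode, so the mode has to be found first. Limitations of subsampling Markov chains were proved in \cite{JPS}. The cost of learning a preconditioner for sampling has recently been studied in \cite{HMN,HL,LPST}, with access to the whole potential.

More is known about finding the mode. For a sum of $N$ smooth convex terms with condition number $\kappa$, accelerated variance reduction uses $\tilde O(N+\sqrt{N\kappa})$ evaluations of single terms \cite{AZ,LLZ}. This is optimal for first-order methods \cite{WS}, and for a restricted class of second-order methods \cite{AS}. Those lower bounds are for sufficiently high dimension, while subsampling is intended for $N\gg d$. When only a logarithmic dependence on $\kappa$ is allowed, the best general bound known to us is $\tilde O(Nd)$, from cutting-plane methods \cite{Vaidya,DJLPY}. Better bounds use explicit structure. For example, linear programs can be solved in $\tilde O(\sqrt d)$ interior point iterations \cite{LS}, and generalized linear models with growth conditions can be sparsified \cite{JLLS}.

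In this paper, we show that for $N\ge\poly(d)$ the optimal number of evaluations is
\begin{equation}\label{eq:main}
\tilde\Theta\big(N+\min\{\sqrt{N\kappa},\;N\sqrt d\}\big)
\end{equation}
for every value of $\kappa$. The result has three parts. (1) The mode can be found in $\tilde O(\sqrt d)$ passes, for arbitrary smooth convex terms given as black boxes (Theorem~\ref{thm:mode}). (2) A posterior sample then costs $\tilde O(1)$ further passes and $\tilde O(s\poly(d))$ further evaluations, where $s\le N$ counts the observations that are influential near the mode (Theorem~\ref{thm:sample}). (3) No algorithm beats \eqref{eq:main} for either task, even with derivatives of all orders and even if $s\le\poly(d)$ (Theorem~\ref{thm:lower}). Thus, in the worst case, no Hessian approximation improves on first-order variance reduction until $\kappa\approx Nd$. Beyond that point an adaptive preconditioner stops the growth of the cost. For sampling, the bounds match when $s\le N/\poly(d)$. We do not determine the optimal cost for larger $s$.

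The proofs use several earlier ideas. That a random subset of constraints leaves few violators is the basis of Clarkson's algorithm \cite{Clarkson}. Path following with exponentially tilted measures comes from \cite{KV,BE,AH}, and the control variates are those of \cite{JZ}. The new point in the upper bound is that the barrier is built from a mini-batch only. A logarithmic number of passes then identifies a small set of terms, outside which uniform subsampling is accurate for a whole step. The sampling stage uses sensitivity sampling \cite{FL,HCB} over a sequence of scales, as in \cite{JLLS}. The lower bound combines a chain of hidden directions \cite{Nemirovski,WS} with a wall function, a device introduced for parallel optimization by Bubeck, Jiang, Lee, Li and Sidford \cite{BJLLS}. We construct a smooth wall which by itself hides the later links of the chain, so that each link can be placed in a different observation.

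The paper is organized as follows. Section~\ref{sec:prelim} gives the setting and the facts that we quote. Section~\ref{sec:method} describes the method, and Section~\ref{sec:analysis} proves its convergence. Section~\ref{sec:lower} constructs the examples which show that it is optimal, and Section~\ref{sec:conclusion} concludes.

\section{Preliminary}\label{sec:prelim}

\subsection{The posterior and the cost model}

The posterior is $\pi\propto e^{-U}$ on $\R^d$, where $U=\sum_{i=1}^N U_i$. The term $U_i$ is the negative log likelihood of observation $i$ plus its share of the negative log prior. We take $N\ge d\ge2$, and we write $x_*$ for the minimizer of $U$ and $U_*=U(x_*)$.

\begin{assumption}\label{ass}
Each $U_i$ is convex and has a $(\kappa/N)$-Lipschitz gradient. The sum $U$ is $1$-strongly convex, and $|x_*|\le R$. The numbers $\kappa,R\ge1$ are known.
\end{assumption}

After rescaling, this holds with $\kappa=A/a$ if all stochastic Hessians $N\nabla^2U_i$ lie between $aI$ and $AI$, which is the form of the curvature assumption in \cite{WDL}.

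A \emph{query} $(i,x)$ returns $U_i(x)$ and $\nabla U_i(x)$. A \emph{pass} is $N$ queries. We count queries and work in real arithmetic. The accuracy is $0<\epsilon\le1/4$, and
\[
\ell=\log(Nd\kappa R/\epsilon),\qquad q=10\big(d+\log(1/\epsilon)\big),\qquad \rho=100\,d^{3/2}q .
\]
The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ell$. Constants $c,C$, and the exponents in $\poly(\cdot)$, are absolute. We write $\B(x,r)$ for a Euclidean ball and $\|v\|_M=(v^TMv)^{1/2}$.

Convexity gives $(U(x)-U_*)/2\ge U((x+x_*)/2)-U_*$. A change of variables then gives $\mathbb E_\pi e^{(U-U_*)/2}\le2^d$, so
\begin{equation}\label{eq:tail}
\pi(U>U_*+q)\le 2^de^{-q/2}\le\epsilon/10 .
\end{equation}

\subsection{Influential observations}

Let $\cL=\{U\le U_*+1\}$. By Assumption~\ref{ass},
\begin{equation}\label{eq:L}
\B\big(x_*,\sqrt{2/\kappa}\big)\subseteq\cL\subseteq\B\big(x_*,\sqrt2\big).
\end{equation}
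Put $D_i^*(x)=U_i(x)-U_i(x_*)-\ip{\nabla U_i(x_*)}{x-x_*}$, so that $D_i^*\ge0$ and $\sum_iD_i^*=U-U_*$. Define
\begin{equation}\label{eq:s}
s=\sum_{i=1}^N\min\Big\{1,\ \max_{x\in x_*+\rho(\cL-\cL)}D_i^*(x)\Big\}\in[1,N].
\end{equation}
This number is affine invariant and depends on the terms only near the mode. Our algorithms do not need to know it.

\begin{lemma}\label{lem:s}
Suppose that, for all but $k$ indices $i$, the term $U_i$ is $C^2$ and $\nabla^2U_i(x)\preceq\Lambda\nabla^2U_i(x')$ for all $x,x'\in x_*+2\rho d(\cL-\cL)$. Then $s\le k+4\Lambda\rho^2d^3$.
\end{lemma}

\begin{proof}
Choose $h_1,\dots,h_d\in\cL-x_*$ to maximize $|\det(h_1,\dots,h_d)|$. By Cramer's rule, every element of $\cL-x_*$ equals $\sum_jc_jh_j$ with $|c_j|\le1$. Hence $\rho(\cL-\cL)$ lies in the convex hull of the points $\pm2\rho d\,h_j$. For a non-exceptional $i$, Taylor's formula gives
\[
D_i^*(x_*\pm2\rho d\,h_j)\le\Lambda(2\rho d)^2D_i^*(x_*+h_j).
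\]
By convexity the maximum in \eqref{eq:s} is at most $\Lambda(2\rho d)^2\sum_jD_i^*(x_*+h_j)$. Sum over $i$ and use $\sum_iD_i^*(x_*+h_j)\le1$.
\end{proof}

For instance, $s\le4\rho^2d^3$ for Gaussian linear regression with any design and any $N$. The lemma also covers the usual large-sample situation, in which the posterior is so concentrated that each Hessian changes by a bounded factor near the mode.

\subsection{Log-concave measures and tilted convex bodies}

For a convex body $K\subset\R^d$, let $\mu_\theta$ be the probability measure with density proportional to $e^{\ip\theta x}\mathbf 1_K(x)$. Let $m(\theta)$ be its mean and $\Sigma(\theta)$ its covariance. We use the following known facts.

\begin{itemize}
\item[(F1)] For all $\theta$, we have $\|\theta\|_{\Sigma(\theta)}^2\le d$ \cite{Chewi}, and $\ip{\theta}{x-m(\theta)}\le d$ for every $x\in K$ \cite{KV}.

\item[(F2)] The function $\theta\mapsto\log\int_Ke^{\ip\theta x}dx$ is self-concordant \cite{BE}. Consequently \cite{NN}, if $t=\|v\|_{\Sigma(\theta)}<1$, then $\Sigma(\theta+v)\succeq(1-t)^2\Sigma(\theta)$ and
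\[
\|m(\theta+v)-m(\theta)-\Sigma(\theta)v\|_{\Sigma(\theta)^{-1}}\le t^2/(1-t).
\]

\item[(F3)] Under a log-concave law, a half-space containing the mean has probability at least $1/e$. Marginals are log-concave, and a log-concave density on $\R$ with variance $1$ is at most $1$ \cite{LV07}. If the uniform law on $K$ has mean $m$ and covariance $\Sigma$, then \cite{KLS}
\[
\Sigma^{1/2}\B(0,1)\subseteq K-m\subseteq(d+1)\Sigma^{1/2}\B(0,1).
\]

\item[(F4)] Let $\B(w,r_1)\subseteq K\subseteq\B(w,r_2)$, with $w,r_1,r_2$ known, and let $f$ be convex on $K$ with oscillation at most $b$. One can sample the density proportional to $e^{-f}\mathbf 1_K$, within total variation $\delta$, using $\poly\big(d,\log\frac{(2+b)r_2}{r_1\delta}\big)$ membership tests and evaluations of $f$ \cite{GLS,LV06}.
\end{itemize}

Log-concave laws have exponential tails. By truncation and Hoeffding's inequality, $\poly(d,\log(1/\delta))$ independent samples therefore give the mean and the covariance to any fixed relative accuracy, with probability $1-\delta$.

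From now on $\delta=e^{-C\ell}$, with $C$ large, and \emph{with high probability} means with conditional probability at least $1-\delta$ given the past. Each algorithm below involves only $\poly(d,\ell)$ such events and calls to (F4). We may therefore assume that all these events occur and that all samples are exact, at a total cost of $\epsilon/10$ in probability.

\section{Main Method}\label{sec:method}

Given an anchor point $w$, put
\[
D_i(x)=U_i(x)-U_i(w)-\ip{\nabla U_i(w)}{x-w}.
\]
Each $D_i$ is convex and can be evaluated, together with its gradient, by two queries. Moreover,
\begin{gather}
0\le D_i(x)\le\frac{\kappa}{2N}|x-w|^2,\qquad|\nabla D_i(x)|\le\frac\kappa N|x-w|,\label{eq:D}\\
U(x)=U(w)+\ip{\nabla U(w)}{x-w}+\sum_{i=1}^ND_i(x).\label{eq:split}
\end{gather}

The search for the mode consists of $E=\lceil\log_2(\kappa R^2/\epsilon)\rceil$ epochs. An epoch starts from a pair $(w,\Delta)$ with
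\begin{equation}\label{eq:anchor}
\ip{\nabla U(w)}{w-x_*}\le\Delta ,
\end{equation}
and its purpose is to halve $\Delta$. The first pair is $(0,\kappa R^2)$. By convexity, strong convexity and \eqref{eq:split}, condition \eqref{eq:anchor} implies
\begin{equation}\label{eq:anchor2}
U(w)-U_*\le\Delta,\qquad|w-x_*|^2\le\Delta,\qquad\sum_iD_i(x_*)\le\Delta .
\end{equation}

\subsection{The mini-batch trust region}

Set
\[
\zeta=(d\ell)^{-2},\qquad n_1=\big\lceil\zeta^{-1}\big(d\log(3\kappa)+\log(20E)\big)\big\rceil,\qquad\tau=\frac{20En_1\Delta}{N}.
\]
Draw a mini-batch $S$ of $n_1$ independent uniform indices, and define
\begin{equation}\label{eq:K}
K=\big\{x\in\B(w,\sqrt\Delta):\ D_i(x)\le\tau\ \text{ for all }i\in S\big\}.
\end{equation}
This is a convex body, and it contains $\B(w,\sqrt{\Delta/\kappa})$ by \eqref{eq:D}. A membership test costs $\poly(d,\ell)$ queries. For quadratic terms, $K$ is cut out by the Hessians of the mini-batch. In general it plays the role of the Hessian approximation.

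\begin{lemma}\label{lem:K}
Assume \eqref{eq:anchor}. With probability at least $1-1/(10E)$, we have $x_*\in K$ and
\begin{equation}\label{eq:few}
\#\{i:D_i(x)>3\tau\}\le\zeta N\qquad\text{for every }x\in K.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:anchor2}, at most $\Delta/\tau$ indices have $D_i(x_*)>\tau$. Hence
\[
\Prob(x_*\notin K)\le\frac{n_1\Delta}{N\tau}=\frac1{20E}.
\]
Take a $(\sqrt\Delta/\kappa)$-net of $\B(w,\sqrt\Delta)$ with at most $(3\kappa)^d$ points. By \eqref{eq:D}, moving to the nearest net point changes each $D_i$ by at most $\Delta/N\le\tau$. If \eqref{eq:few} fails, there is thus a net point $x'$ at which more than $\zeta N$ indices have $D_i(x')>2\tau$, while no index in $S$ does. This has probability at most $(3\kappa)^de^{-\zeta n_1}\le1/(20E)$.
\end{proof}

The exceptional indices in \eqref{eq:few} depend on $x$, and their union over $K$ may be the whole dataset. The next lemma lets us find all of them on an ellipsoid.

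\begin{lemma}\label{lem:screen}
Let $X_1,\dots,X_J$ be independent samples from a log-concave law with mean $m$ and covariance $\Sigma$, where $J=\lceil10\log(N/\delta)\rceil$. With high probability, for all $i$,
\[
\max\big\{D_i(x):\|x-m\|_{\Sigma^{-1}}\le\tfrac14\big\}\le\max_{j\le J}D_i(X_j).
\]
\end{lemma}

\begin{proof}
Let $x_0$ attain the maximum on the left. On the set $\{x:\ip{\nabla D_i(x_0)}{x-x_0}\ge0\}$ we have $D_i\ge D_i(x_0)$. This set is $\R^d$ or a half-space. In the second case its boundary is within a quarter of a standard deviation of the mean. By (F3) it has probability at least $1/e-1/4>1/10$. All the samples miss it with probability at most $e^{-J/10}\le\delta/N$. Sum over $i$.
\end{proof}

\subsection{Adaptively preconditioned stochastic gradient steps}

Fix $\eta=10^{-3}$. Within an epoch, $K$ stays fixed. We maintain a point $y$ and a number $\lambda>0$ such that
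\begin{equation}\label{eq:inv}
\|y-m(\theta)\|_{\Sigma(\theta)^{-1}}\le\eta,\qquad\text{where }\theta=-\lambda\nabla U(y).
\end{equation}
One step replaces $\lambda$ by $\lambda'=(1+\eta/\sqrt d)\lambda$. Steps are taken while $\lambda<4d/\Delta$, so $\lambda'\le8d/\Delta$.

Write $m=m(\theta)$ and $\Sigma=\Sigma(\theta)$, and note that $\Sigma\preceq\Delta I$. From samples of $\mu_\theta$, compute a vector $\hat m$ and a preconditioner $G$ with
\begin{equation}\label{eq:G}
\|\hat m-m\|_{\Sigma^{-1}}\le\eta^2,\qquad(1-\eta)\Sigma\preceq G\preceq(1+\eta)\Sigma .
\end{equation}
Once $\theta$ is known, this uses only the mini-batch $S$. Next draw $X_1,\dots,X_J$ from $\mu_\theta$, and use $O(J)$ passes to form
\[
H=\{i:\max_jD_i(X_j)>3\tau\}.
\]
Under \eqref{eq:few}, $|H|\le J\zeta N$. Draw a fresh mini-batch $S'$ of $n_2$ independent uniform indices, and put
\[
\hat U(x)=\ip{\nabla U(w)}x+\sum_{i\in H}D_i(x)+\frac N{n_2}\sum_{i\in S'}\mathbf 1_{\{i\notin H\}}D_i(x).
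\]
This function is convex and has a $2\kappa$-Lipschitz gradient.

\begin{lemma}\label{lem:grad}
For a suitable $n_2=\poly(d,\ell)$, with high probability,
\begin{equation}\label{eq:grad}
\lambda'\|\nabla\hat U(x)-\nabla U(x)\|_\Sigma\le\eta^2\qquad\text{whenever }\|x-m\|_{\Sigma^{-1}}\le\tfrac18 .
\end{equation}
\end{lemma}

\begin{proof}
Let $i\notin H$, and let $x-m$ and $v$ have $\Sigma^{-1}$-norm at most $1/8$. By Lemma~\ref{lem:screen},
\[
\ip{\nabla D_i(x)}v\le D_i(x+v)-D_i(x)\le3\tau .
\]
Thus $\|\nabla D_i(x)\|_\Sigma\le24\tau$. For a uniform index $i$, consider
\[
Z(x)=\lambda'N\,\mathbf 1_{\{i\notin H\}}\,\Sigma^{1/2}\nabla D_i(x).
\]
On the ellipsoid in \eqref{eq:grad}, $|Z(x)|\le3840\,dEn_1$. With respect to the $\Sigma^{-1}$-norm, $Z$ has Lipschitz constant at most $\lambda'\kappa\Delta\le8d\kappa$. By \eqref{eq:split}, the left side of \eqref{eq:grad} is the distance from $\mathbb EZ(x)$ to the mean of $n_2$ independent copies of $Z(x)$.

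Take an $\eta^2/(32d\kappa)$-net of the ellipsoid, with $e^{O(d\ell)}$ points. If $n_2\ge C(dEn_1)^2d^2\ell$, Hoeffding's inequality in each coordinate bounds the error by $\eta^2/2$ at all net points, with high probability. The Lipschitz bound extends this to \eqref{eq:grad}.
\end{proof}

The next iterate is a point $y'$ with $\|\nabla\Psi(y')\|_G\le\eta^2$, where
\begin{equation}\label{eq:Psi}
\Psi(x)=\lambda'\hat U(x)+\ip\theta x+\tfrac12\|x-\hat m\|_{G^{-1}}^2 .
\end{equation}
It is found by the ellipsoid method. Up to the stated tolerance, it is the implicit preconditioned stochastic gradient step
\[
y'=\hat m-G\big(\lambda'\nabla\hat U(y')-\lambda\nabla U(y)\big).
\]
Algorithm~\ref{alg:mode} collects these operations.

\begin{algorithm}[!htb]
\caption{Burn-in with a mini-batch preconditioner}\label{alg:mode}
\begin{algorithmic}[1]
\Input{$\kappa$, $R$, $\epsilon$}
\Output{An approximate mode $w$}
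\State $w\gets0$, \ $\Delta\gets\kappa R^2$
\For{$E$ epochs}
\State Compute $\nabla U(w)$, draw $S$, and define $K$ by \eqref{eq:K}
\State $y\gets$ an empirical mean of $\mu_0$ with $\|y-m(0)\|_{\Sigma(0)^{-1}}\le\eta^2$
\State $\lambda\gets\eta^2/(2\kappa\Delta)$
\While{$\lambda<4d/\Delta$}
\State $\theta\gets-\lambda\nabla U(y)$, \ $\lambda'\gets(1+\eta/\sqrt d)\lambda$
\State Compute $\hat m$ and $G$ as in \eqref{eq:G}
\State Form $H$, draw $S'$, and define $\Psi$ by \eqref{eq:Psi}
\State $y\gets$ a point with $\|\nabla\Psi\|_G\le\eta^2$, \ $\lambda\gets\lambda'$
\EndWhile
\State $w\gets y$, \ $\Delta\gets\Delta/2$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Sampling from a weighted subset of the data}

For sampling we use an anchor with
\begin{equation}\label{eq:w}
|w-x_*|\le\frac1{4\kappa\rho},
\end{equation}
and we put $V=U-U(w)$. Given an ellipsoid $\cE$ centered at the origin, we build a model of $V$ as follows. Draw $X_1,\dots,X_J$ uniformly from $w+8\sqrt{d+2}\,\cE$, and set
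\[
\sigma_i=\max_jD_i(X_j),\qquad p_i=\min\{1,\ \omega\sigma_i+1/N\},\qquad\omega=Cqd\ell .
\]
Let $T$ contain each index $i$ independently with probability $p_i$, and define
\begin{equation}\label{eq:model}
\hat V(x)=\ip{\nabla U(w)}{x-w}+\sum_{i\in T}\frac{D_i(x)}{p_i},\qquad
\cK=\{x\in w+2\cE:\hat V(x)\le q+1\}.
\end{equation}
Algorithm~\ref{alg:sample} alternates between building this model and adapting $\cE$ to it.

\begin{algorithm}[!htb]
\caption{Posterior sampling}\label{alg:sample}
\begin{algorithmic}[1]
\Input{An anchor $w$ satisfying \eqref{eq:w}}
\Output{An approximate sample from $\pi$}
\State $\cE\gets\B(0,\kappa^{-1/2})$
\For{$\lceil\log_2(3\sqrt{\kappa q})\rceil$ rounds}
\State Build $\hat V$ and $\cK$ from $\cE$ by \eqref{eq:model}
\State Compute $G$ with $\Sigma/2\preceq G\preceq2\Sigma$, where $\Sigma$ is the covariance of the uniform law on $\cK$
\State $\cE\gets2\sqrt2\,(d+1)\,G^{1/2}\B(0,1)$
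\EndFor
\For{$\lceil8\log(10/\epsilon)\rceil$ trials}
\State Draw $X$ with density proportional to $e^{-\hat V}\mathbf 1_{\cK}$
\State With probability $\min\{1,e^{\hat V(X)-V(X)-1}\}$, return $X$
\EndFor
\State Return $w$
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}\label{sec:analysis}

\subsection{Convergence to the mode}

\begin{lemma}\label{lem:step}
If \eqref{eq:inv}, \eqref{eq:G} and \eqref{eq:grad} hold, then \eqref{eq:inv} holds for $(y',\lambda')$.
\end{lemma}

\begin{proof}
All the conditions are invariant under linear changes of variables, so we may take $\Sigma=I$. Put $e(x)=\lambda'(\nabla\hat U(x)-\nabla U(x))$. Since $\theta=-\lambda\nabla U(y)$,
\[
\nabla\Psi(y)=-\frac\eta{\sqrt d}\,\theta+e(y)+G^{-1}(y-\hat m).
\]
By (F1), $|\theta|\le\sqrt d$. Therefore
\begin{equation}\label{eq:small}
|\nabla\Psi(y)|\le\eta+\eta^2+\frac{\eta+\eta^2}{1-\eta}\le2.1\eta .
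\end{equation}
The function $\Psi$ is $(1+\eta)^{-1}$-strongly convex on $\R^d$, and $|\nabla\Psi(y')|\le2\eta^2$. It follows that $|y'-y|\le2.2\eta$ and $|y'-m|\le3.2\eta<1/8$. In particular, \eqref{eq:grad} applies at $y'$.

Let $\theta'=-\lambda'\nabla U(y')$ and $v=\theta'-\theta$. Differentiating \eqref{eq:Psi} at $y'$ gives
\[
v=G^{-1}(y'-\hat m)+e(y')-\nabla\Psi(y').
\]
Hence
\[
|v-(y'-m)|\le\frac\eta{1-\eta}\,|y'-\hat m|+|\hat m-m|+|e(y')|+|\nabla\Psi(y')|\le8\eta^2,
\]
and $|v|\le3.3\eta$. By (F2), $|m(\theta')-m-v|\le11\eta^2$, so $|y'-m(\theta')|\le19\eta^2$. Using (F2) again to change the norm,
\[
\|y'-m(\theta')\|_{\Sigma(\theta')^{-1}}\le\frac{19\eta^2}{1-3.3\eta}\le\eta .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:mode}
Under Assumption~\ref{ass}, there is a randomized algorithm that makes
\[
O(N\sqrt d\,\ell^4)+\poly(d,\ell)
\]
queries and, with probability at least $1-\epsilon$, returns $w$ with $U(w)-U_*\le\epsilon$.
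\end{theorem}

\begin{proof}
Consider an epoch of Algorithm~\ref{alg:mode} in which \eqref{eq:anchor} and the conclusion of Lemma~\ref{lem:K} hold.

\emph{Start of the epoch.} The initial $y$ lies in $K$. By \eqref{eq:anchor2}, $|\nabla U(y)|\le\kappa|y-x_*|\le2\kappa\sqrt\Delta$. Since $\Sigma(0)\preceq\Delta I$, the initial $\theta$ has $\|\theta\|_{\Sigma(0)}\le\eta^2$. By (F2),
\[
\|y-m(\theta)\|_{\Sigma(\theta)^{-1}}\le\frac{3\eta^2}{1-\eta^2}\le\eta .
\]
Thus \eqref{eq:inv} holds initially, and Lemma~\ref{lem:step} preserves it.

\emph{End of the epoch.} Now $\lambda\ge4d/\Delta$. Since $x_*\in K$, both parts of (F1) give
\[
\lambda\ip{\nabla U(y)}{y-x_*}=\ip\theta{x_*-m(\theta)}+\ip\theta{m(\theta)-y}\le d+\eta\sqrt d\le2d .
\]
So \eqref{eq:anchor} holds for $(y,\Delta/2)$. After $E$ epochs $\Delta\le\epsilon$, and \eqref{eq:anchor2} gives $U(w)-U_*\le\epsilon$. The total failure probability is at most $1/10+\epsilon/10<1/4$.

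\emph{Cost.} An epoch has $O(\sqrt d\log(d\kappa))$ steps. In each step, computing $\theta$ and $H$ takes $O(N\ell)$ queries.

By \eqref{eq:inv}, $|y-w|\le2\sqrt\Delta$. Hence $|\nabla U(y)|\le3\kappa\sqrt\Delta$, and $\ip\theta x$ has oscillation $O(d\kappa)$ on $K$. By (F4), the samples from $\mu_\theta$ cost $\poly(d,\ell)$ queries.

In coordinates where $G=I$, the function $\Psi$ is $1$-strongly convex and has an $O(d\kappa)$-Lipschitz gradient. By \eqref{eq:small}, its minimizer is within distance $1$ of $y$. A point whose value is within $c/(d\kappa)$ of the minimum has gradient norm at most $\eta^2$. The ellipsoid method \cite{GLS} finds such a point with $O(d^2\ell)$ evaluations of $\Psi$ and $\nabla\Psi$. Each evaluation takes $O(J\zeta N+n_2)$ queries. By the choice of $\zeta$, the total is $O(N)+\poly(d,\ell)$.

A successful run therefore takes $O(N\sqrt d\,\ell^3)+\poly(d,\ell)$ queries, and we abort any run that exceeds this budget. Make $O(\log(1/\epsilon))$ independent runs, and return the output with the least value of $U$.
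\end{proof}

\subsection{Convergence to the posterior}

Let $\rho_1=2(d+1)(q+3)$, and note that $8\sqrt{d+2}\,\rho_1+1\le\rho$.

\begin{lemma}\label{lem:model}
Assume \eqref{eq:w} and $\cE\subseteq\rho_1(\cL-\cL)$. With high probability, $|T|=O(\omega s)$, $|\hat V-V|\le1$ on $\cK$, and
\[
\{x\in w+2\cE:V(x)\le q\}\subseteq\cK\subseteq\{V\le q+2\}.
\]
\end{lemma}

\begin{proof}
Write $\cE=M\B(0,1)$ with $M$ a matrix. The points $X_j$ have mean $w$ and covariance $64MM^T$. By Lemma~\ref{lem:screen}, $D_i\le\sigma_i$ on $w+2\cE$ for all $i$.

By \eqref{eq:L} and \eqref{eq:w}, $w-x_*\in\cL-\cL$. So the $X_j$ lie in $x_*+\rho(\cL-\cL)\subseteq\B(x_*,3\rho)$. On this ball,
\[
D_i(x)-D_i^*(x)=D_i(x_*)+\ip{\nabla D_i(x_*)}{x-x_*}\le1/N
\]
by \eqref{eq:D} and \eqref{eq:w}. Hence $\sum_i\min\{1,\sigma_i\}\le s+1$ and $\mathbb E|T|\le2\omega s+1$. The Chernoff bound gives the claim on $|T|$.

Let $\Omega=\{x\in w+2\cE:V(x)\le q+3\}$, a convex subset of $\B(w,3\rho)$. Since $|\nabla U(w)|\le1/(4\rho)$, equation \eqref{eq:split} gives $\sum_iD_i\le q+4$ on $\Omega$. For $x\in\Omega$,
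\[
\hat V(x)-V(x)=\sum_{i:\,p_i<1}\Big(\frac{\mathbf 1_{\{i\in T\}}}{p_i}-1\Big)D_i(x)
\]
is a sum of independent centered variables. Each is bounded by $1/\omega$, and their total variance is at most $(q+4)/\omega$. By Bernstein's inequality, the sum exceeds $1/2$ in absolute value with probability at most $2e^{-c\omega/q}$. Since $p_i\ge1/N$, the sum is $3N\kappa\rho$-Lipschitz on $\Omega$. A union bound over a net with $e^{O(d\ell)}$ points now gives $|\hat V-V|\le1$ on $\Omega$.

It remains to show that $\cK\subseteq\Omega$. Suppose $x\in w+2\cE$ and $V(x)>q+3$. Since $V(w)=0$, the segment $[w,x]$ contains a point $x'$ with $V(x')=q+3$. Then $\hat V(x')\ge q+2$. As $\hat V$ is convex and $\hat V(w)=0$, we get $\hat V(x)\ge q+2$, so $x\notin\cK$. Both inclusions in the statement follow.
\end{proof}

\begin{theorem}\label{thm:sample}
Under Assumption~\ref{ass}, there is a randomized algorithm whose output is within total variation $\epsilon$ of $\pi$ and which, with probability at least $1-\epsilon$, makes at most
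\[
O(N\sqrt d\,\ell^4)+s\poly(d,\ell)
\]
queries. Given an anchor satisfying \eqref{eq:w}, the first term can be replaced by $O(N\ell^2)$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:mode} with accuracy $\min\{\epsilon/10,\frac12(4\kappa\rho)^{-2}\}$. This changes $\ell$ by a constant factor. By strong convexity it gives \eqref{eq:w} with probability at least $1-\epsilon/10$. Then run Algorithm~\ref{alg:sample}.

Let $L_k=\{V\le q\}\cap\B(w,2^k\kappa^{-1/2})$. By smoothness, $L_0=\B(w,\kappa^{-1/2})$. We claim that after $k$ rounds
\begin{equation}\label{eq:ell}
L_k-w\subseteq\cE\subseteq\rho_1(\cL-\cL).
\end{equation}
For $k=0$ this follows from \eqref{eq:L}. Suppose that it holds for $k$. By convexity,
\[
L_{k+1}-w\subseteq2(L_k-w)\subseteq2\cE .
\]
Since $0\le U(w)-U_*\le1$, Lemma~\ref{lem:model} shows that the next body satisfies
\[
L_{k+1}\subseteq\cK\subseteq\{U\le U_*+q+3\}\subseteq x_*+(q+3)(\cL-x_*).
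\]
By (F3), the next ellipsoid lies between $\cK-\cK$ and $2(d+1)(\cK-\cK)$. This proves \eqref{eq:ell} for $k+1$.

Strong convexity gives $\{V\le q\}\subseteq\B(w,3\sqrt q)$. Hence the last body $\cK$ contains $\{V\le q\}$, and $\pi(\cK)\ge1-\epsilon/10$ by \eqref{eq:tail}. On $\cK$ we have $e^{\hat V-V-1}\in[e^{-2},1]$. An accepted point therefore has the law of $\pi$ conditioned on $\cK$, and all trials fail with probability at most $\epsilon/10$. The errors add up to less than $\epsilon$.

There are $O(\ell)$ rounds, and each takes $O(N\ell)$ queries to compute the $\sigma_i$. Each body $\cK$ contains $L_0$ and lies in $\B(w,3\rho)$, and $\hat V$ has oscillation $O(q)$ on it. By (F4), sampling takes $\poly(d,\ell)$ evaluations of $\hat V$, each of which costs $O(\omega s)$ queries. The $O(\ell)$ acceptance tests cost one pass each.
\end{proof}

If $\omega$ is multiplied by $\epsilon^{-2}$, the proof of Lemma~\ref{lem:model} gives $|\hat V-V|\le\epsilon$ on $\cK$. The acceptance test can then be dropped. Every further sample, with error $O(\epsilon)$, costs $\epsilon^{-2}s\poly(d,\ell)$ queries and no pass over the data.

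\section{Worst-case examples}\label{sec:lower}

In this section a query $(i,x)$ returns the value of $U_i$ and all its derivatives at $x$. The algorithm may choose indices and points adaptively, with unlimited memory and computation. Put
\[
\gamma=\sqrt{\frac{40\log N}d},\qquad r=\Big\lfloor\min\Big\{\sqrt{\frac\kappa{600N}},\ \frac1{100\gamma}\Big\}\Big\rfloor .
\]
Until the last paragraph of the proof of Theorem~\ref{thm:lower}, assume $r\ge1$. Then $\gamma\le\gamma r\le1/100$ and $r\le d/2\le N/2$. We hide $r$ special observations among $N-r$ identical ones, in such a way that they can only be discovered in order.

\subsection{A wall and a chain}

Let $u_1,\dots,u_r\in\R^d$ be orthonormal. For $0\le k\le r$, let $P_k$ be the orthogonal projection onto $\{u_1,\dots,u_k\}^\perp$, and define
\begin{gather*}
\cP_k=\big\{p:\ |p|\le1,\ \ \ip p{u_1+\dots+u_j}\le2\gamma j\ \text{ for }1\le j\le k\big\},\\
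W_k(x)=\max_{p\in\cP_k}\big\{\ip px-\tfrac12|p|^2\big\}.
\end{gather*}
The maximizer is the Euclidean projection of $x$ onto $\cP_k$, and it equals $\nabla W_k(x)$. So $W_k$ is convex and $1$-Lipschitz, with a $1$-Lipschitz gradient. Let
\[
\psi(t)=\max_{0\le a\le1}\big(at-\tfrac12a^2\big),\qquad Q_k=\psi(W_k-1).
\]
The function $\psi$ is convex and nondecreasing. It vanishes for $t\le0$, equals $t^2/2$ on $[0,1]$, and is at least $t-1/2$. Thus $Q_k$ is nonnegative, convex and $1$-Lipschitz, with a $2$-Lipschitz gradient. Every unit vector in the range of $P_k$ lies in $\cP_k$, so
\begin{equation}\label{eq:Q}
Q_k(x)\ge|P_kx|-2 .
\end{equation}

The \emph{wall} is $Q=Q_r$. Put $\xi_1(x)=1-\ip{u_1}x$ and $\xi_j(x)=\ip{u_{j-1}-u_j}x$ for $2\le j\le r$. The \emph{links} of the chain are
\[
F_j=Q+\psi\big(\xi_j-2\gamma Q-8\gamma\big),\qquad1\le j\le r.
\]
The map $(\xi,b)\mapsto b+\psi(\xi-2\gamma b-8\gamma)$ is jointly convex, and it is nondecreasing in $b$ because $2\gamma\le1$. Hence $F_j$ is convex. Its gradient is Lipschitz with constant at most $2+(\sqrt2+2\gamma)^2\le5$.

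Call $x$ \emph{$k$-generic} if $|\ip{u_j}x|\le\gamma|P_kx|$ for all $j>k$.

\begin{lemma}\label{lem:hide}
Let $x$ be $k$-generic. On $\B(x,\gamma)$ we have $Q=Q_k$, and $F_j=Q_k$ for all $j\ge k+2$.
\end{lemma}

\begin{proof}
Let $p$ be the projection of $x$ onto $\cP_k$. This set is invariant under all orthogonal maps that fix $u_1,\dots,u_k$. Those maps which also fix $x$ must fix $p$, so $P_kp$ is a multiple of $P_kx$. Since $|p|\le1$, we get $|\ip{u_j}p|\le\gamma$ for $j>k$.

Let $x'\in\B(x,\gamma)$, and let $p'$ be its projection onto $\cP_k$. Then $|p'-p|\le\gamma$, so $|\ip{u_j}{p'}|\le2\gamma$ for $j>k$. Together with $\ip{p'}{u_1+\dots+u_k}\le2\gamma k$, this gives $p'\in\cP_r$. As $\cP_r\subseteq\cP_k$, it follows that $W_r(x')=W_k(x')$.

For $j\ge k+2$, both $j-1$ and $j$ exceed $k$. By \eqref{eq:Q},
\[
\xi_j(x')\le2\gamma|P_kx|+2\gamma\le2\gamma|P_kx'|+4\gamma\le2\gamma Q(x')+8\gamma .
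\]
So the second term of $F_j$ vanishes at $x'$.
\end{proof}

Let $\phi$ be the convolution of the uniform density on $\B(0,\gamma/2)$ with an even smooth density supported in that ball. Then $\phi$ is even and smooth, it is supported in $\B(0,\gamma)$, and $\int|\nabla\phi|\le2d/\gamma$. Given distinct indices $I_1,\dots,I_r$, put $\alpha=1/(100r^2)$ and
\begin{equation}\label{eq:hard}
f_i(x)=\frac\alpha{2N}|x|^2+
\begin{cases}
(\phi*F_j)(x),&\text{if }i=I_j,\\
(\phi*Q)(x),&\text{if }i\notin\{I_1,\dots,I_r\},
\end{cases}
\qquad f=\sum_{i=1}^Nf_i .
\end{equation}

\begin{lemma}\label{lem:gap}
The minimizer of $f$ has norm at most $\sqrt r$. If $x$ is $k$-generic for some $k<r$, then $f(x)-\min f\ge1/(10r)$.
\end{lemma}

\begin{proof}
Let $z=u_1+\dots+u_r$. On $\B(z,\gamma)$ we have $W_r\le2\gamma r+\gamma\le1$ and $\xi_j\le2\gamma$. So $Q$ and all the $F_j$ vanish there, and
\[
\min f\le f(z)=\frac{\alpha r}2=\frac1{200r}.
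\]
Since $f\ge\alpha|x|^2/2$, the first claim follows.

By Jensen's inequality, $f\ge\sum_jF_j$. Let $x$ be $k$-generic with $k<r$. If $Q(x)\ge1$, then $f(x)\ge1$. Otherwise Lemma~\ref{lem:hide} and \eqref{eq:Q} give $|P_kx|\le3$, so $\ip{u_r}x\le3\gamma$. The $\xi_j$ sum to $1-\ip{u_r}x$, and hence
\[
\sum_{j=1}^r\big(\xi_j(x)-2\gamma Q(x)-8\gamma\big)\ge1-3\gamma-10\gamma r\ge\tfrac12 .
\]
As $\psi$ is convex and nondecreasing, $f(x)\ge r\,\psi(1/(2r))=1/(8r)$. In both cases the second claim follows.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
Let $N\ge d\ge2$, $\kappa\ge1$ and $R\ge(Nd\log(1/\epsilon))^C$. Consider any randomized algorithm that makes at most
\[
c\,\Big(N+\min\Big\{\sqrt{N\kappa},\ N\sqrt{d/\log N}\Big\}\Big)
\]
queries, each of which returns all derivatives. There are $C^\infty$ terms with
\[
I\preceq N\nabla^2U_i\preceq\kappa I,\qquad|x_*|\le R,\qquad s\le8\rho^2d^3,
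\]
on which its output $X$ satisfies $U(X)>U_*+q$ with probability at least $3/4$. In particular, the law of $X$ is at total variation distance at least $0.7$ from $\pi$.
\end{theorem}

\begin{proof}
\emph{The instance.} Put $M=(120N\rho d^2/\gamma)^2\alpha^{-3}$ and $U_i(x)=Mf_i(x/\sqrt{M\alpha})$. The Hessian of $U_i$ lies between $I/N$ and $(6/\alpha)I$, and $6/\alpha=600r^2\le\kappa/N$. By Lemma~\ref{lem:gap}, $|x_*|\le\sqrt{M\alpha r}\le R$.

The Hessian of $f_i$ is $(10d/\gamma)$-Lipschitz, so that of $U_i$ is $1/(12N\rho d)$-Lipschitz. By \eqref{eq:L}, the set in Lemma~\ref{lem:s} has diameter at most $12\rho d$. Each Hessian thus varies by at most $1/N$ on it, and that lemma applies with $k=0$ and $\Lambda=2$. This gives the bound on $s$.

We have $M/(10r)>q$, and queries to $U_i$ and to $f_i$ are equivalent. By Lemma~\ref{lem:gap}, it suffices to show that after at most $rN/40$ queries to the $f_i$, the output is $k$-generic for some $k<r$ with probability at least $3/4$. Choose the orthonormal frame $(u_j)$ and the distinct indices $(I_j)$ uniformly and independently. By averaging, it is enough to treat a deterministic algorithm on this random instance.

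\emph{An ideal run.} Run the algorithm against a modified oracle, which keeps a stage $k$, initially $0$. On a query $(i,x)$, the oracle first increases $k$ by one if $k<r$ and $i=I_{k+1}$. It then answers according to \eqref{eq:hard} with two changes: $Q$ is replaced by $Q_k$ everywhere, and $F_j$ is replaced by $Q_k$ for $j>k$. The answer depends only on $u_1,\dots,u_k$ and $I_1,\dots,I_k$.

Let $x_t$ be the $t$-th query point of this run, and let $k_t$ be the stage used to answer it. Regard the output as one more point, with the final stage. Fix the indices $(I_j)$. The event $\{k_t=k\}$, and the point $x_t$ on this event, are determined by $u_1,\dots,u_k$. Given these vectors, each $u_j$ with $j>k$ is uniform on the unit sphere of a space of dimension at least $d/2$. The spherical cap bound gives
\[
\Prob(x_t\text{ is not }k_t\text{-generic})\le2re^{-d\gamma^2/4}=2rN^{-10}.
\]
There are at most $N^2$ points. With probability at least $1-N^{-7}\ge0.99$, every $x_t$ is therefore $k_t$-generic.

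Because the stage is updated before the answer is given, the index of the $t$-th query is never $I_{k_t+1}$. On the event just described, Lemma~\ref{lem:hide} thus shows that the true and the modified function agree, before convolution, on $\B(x_t,\gamma)$. Their convolutions with $\phi$ have the same derivatives at $x_t$. By induction on $t$, the true run and the ideal run coincide.

\emph{The ideal run is slow.} Now fix the frame $(u_j)$. The history up to the start of stage $k<r$ is determined by $I_1,\dots,I_k$. So is the sequence of indices that the algorithm then queries until it meets $I_{k+1}$. Given $I_1,\dots,I_k$, the index $I_{k+1}$ is uniform among at least $N/2$ values. Hence stage $k$ is reached and completed within $N/20$ queries of its start with probability at most $1/10$.

If all $r$ stages are completed within $rN/40$ queries, then at least $r/2$ of them are this short. By Markov's inequality, this has probability at most $1/5$. So, with probability at least $0.79$, the true output is $k$-generic for some $k<r$. When $r\ge1$, the budget in the theorem is at most $rN/40$ for a small enough $c$. The claim on total variation follows from \eqref{eq:tail}.

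\emph{The case $r=0$.} Here the minimum in the statement is $O(N)$, so we may assume that there are at most $N/40$ queries. Take $U_i=|x|^2/(2N)$, and subtract $\ip bx$ from one uniformly chosen term. Choose $b$ uniformly among the $20$ points $3j\sqrt q\,e_1$, $1\le j\le20$. The corresponding sets $\{U\le U_*+q\}=\B(b,\sqrt{2q})$ are disjoint. The run in which no term is modified is independent of $b$, and it meets the chosen index with probability at most $1/40$. The algorithm therefore succeeds with probability at most $1/40+1/20$. Lemma~\ref{lem:s} applies with $\Lambda=1$.
\end{proof}

\begin{corollary}\label{cor:main}
There is an absolute constant $C_0$ with the following property. Let $N\ge d^{C_0}$, $\kappa\ge1$, and let $R$ be as in Theorem~\ref{thm:lower}. Under Assumption~\ref{ass}, the randomized query complexity of minimizing $U$ to accuracy $\epsilon$ is
\[
\tilde\Theta\big(N+\min\{\sqrt{N\kappa},\ N\sqrt d\}\big).
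\]
The same holds for sampling within total variation $\epsilon$, over the posteriors with $s\le\max\{8\rho^2d^3,\,Nd^{-C_0}\}$. Neither complexity changes if queries return derivatives of all orders.
\end{corollary}

\begin{proof}
The lower bounds are Theorem~\ref{thm:lower}. Under Assumption~\ref{ass}, accelerated variance reduction reaches expected error $\epsilon'$ with $\tilde O((N+\sqrt{N\kappa})\log(1/\epsilon'))$ queries \cite{LLZ}. Use Markov's inequality, and take the cheaper of this method and Theorem~\ref{thm:mode}. For sampling, continue with the last statement of Theorem~\ref{thm:sample}, stopping the algorithm if it exceeds its budget. This happens only on the failure events already counted in that proof. For large $C_0$, the term $s\poly(d,\ell)$ is $\tilde O(N)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined how much data access a Hessian approximation can save when there are many more observations than parameters. One mini-batch per epoch supplies all the geometry needed to reduce the dependence on $\kappa$ to a power of $\log\kappa$. It cannot reveal the rare observations that decide where the posterior lies, and these may have to be found one after another. This costs $\tilde\Theta(\sqrt d)$ passes for ill-conditioned problems. The lower bound applies to every preconditioned, quasi-Newton or Riemannian stochastic gradient sampler, including that of \cite{WDL}.

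The results concern query counts and convex terms. The polynomial factors in the additive costs are large, and we make no claim of practical efficiency. For the mode, the characterization needs no further regularity. For sampling, it remains open whether $\tilde O(\sqrt d)$ passes suffice when almost every observation is influential near the mode.

\end{document}
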